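\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\beta_+}
\newcommand{\bn}{\beta_-}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf A Sharp Unbalance Threshold for Exact Relaxation of
Optimal Power Flow in Transposed Three-Wire Radial Networks
with Limits on Three-Phase Totals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
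We study optimal power flow in three-wire networks with transposed lines
and a balanced slack bus. The cost and the limits depend on three-phase
totals, and the voltage unbalance at each bus may not exceed $\eps$.
On a tree whose buses can split their injections freely among the phases,
the semidefinite relaxation is exact if the limits keep the relative voltage
drop on each single line at most $\eps$. The cost, the binding limits and
the network size are arbitrary. If any larger drop is allowed, feasibility
is NP-hard. Strictly below the threshold, with convex cost and limits, every
local optimum is global. Passive buses and current-rated devices can be
included if the drop across each cluster of them is smaller by a factor
logarithmic in the network size, and this factor is necessary in the worst
case. On any topology, for $\eps>0$ and smooth convex cost and limits, a
regular balanced operating point is optimal if and only if it solves the
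relaxation of the single-phase equivalent.
\end{abstract}

\section{Introduction}
Convex relaxations of optimal power flow (OPF) were introduced in
\cite{jabr,bai} and are often exact \cite{lavaei}. For single-phase radial
networks, exactness is guaranteed under conditions on the cost, on which
limits may bind, and on the impedances or the loading
\cite{farivar,bose,gan15}; see \cite{dai,liu} for recent results. Some such
condition is unavoidable, because feasibility is NP-hard on trees
\cite{lehmann}.

Multiphase networks are usually considered harder still. Their semidefinite
programming (SDP) relaxation performs well numerically
\cite{dallanese,gan14,delta}, but guarantees are few. Zhou, Chen and Low
\cite{zhou} proposed the condition that no two buses which enter the cost,
or have a binding injection limit, be adjacent. Fang, Chen and Zhao
\cite{fang} treat a penalized problem in which the loss term dominates.
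Limits on voltage unbalance are a further difficulty for optimization
methods \cite{zabihi}.

This paper shows that, for a natural class of networks, the extra phases
make the problem easier. We assume that lines are transposed, that there is
no zero-sequence current, and that the cost and the limits involve total
powers and voltages and currents summed in square over the phases. Suppose
each bus may divide its injection freely among the phases, with voltage
unbalance at most $\eps$, and let $\delta$ bound the relative voltage drop on
a single line. We prove that on trees
\begin{align*}
\delta\le\eps&:\quad\text{the relaxation is always exact},\\
\delta>\eps&:\quad\text{feasibility is NP-hard}.
\end{align*}
Every bus may enter the cost, loads may be fixed, and upper and lower limits
may bind anywhere. The drop along the whole feeder plays no role. The
single-phase equivalent is the case $\eps=0$, which is hard for every
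$\delta>0$. In this model, therefore, the hardness of radial OPF comes from
insisting on exact balance. It disappears under the customary 2\% unbalance
allowance \cite{en} once no line drops more than about 2\%.

We extend the exactness result to passive buses and current-rated devices,
at the price of a logarithmic factor that we show to be necessary. We also
exclude spurious local optima strictly below the threshold when all buses
are free and the cost and limits are convex. On meshed networks we show,
under a constraint qualification, that the single-phase equivalent gives the
three-phase optimum exactly when its relaxation has no gap.

Our model is narrower than that of \cite{zhou}, which allows arbitrary line
matrices and per-phase limits, and we do not use the results of that paper.
Two known ideas are used. First, a positive semidefinite matrix specified on
a tree has a completion of rank two \cite{laurent,madani}; Lemma~\ref{lem:fold}
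is a flattening argument of this kind, in the style of \cite{belk}. Second,
a rank-deficient local optimum of a factorized SDP is global
\cite{burer,journee}; Section~\ref{sec:pert} adapts that argument. The link to
three-phase networks is that the second column of the factor is the
negative-sequence voltage. The threshold comes from controlling its size.
Convexification by a physical degree of freedom also appears in
\cite{farivar}, where phase shifters are used.

\section{System Model}
\subsection{Network Structure}
Let $\G$ be a connected graph on the buses $0,\dots,n-1$, with slack bus $0$.
With $a=e^{2\pi\iu/3}$, let
\[
\bp=\tfrac1{\sqrt3}(1,a^2,a)^\T,\qquad \bn=\tfrac1{\sqrt3}(1,a,a^2)^\T .
\]
These vectors are an orthonormal basis of
$\Hs=\{u\in\C^3:\mathbf 1^\T u=0\}$. The network is \emph{three-wire}: all
voltage and current phasors lie in $\Hs$. Each line is \emph{transposed}: its
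admittance matrix has equal diagonal entries and equal off-diagonal entries.
It therefore acts on $\Hs$ as a scalar $y_{jk}=y_{kj}=1/z_{jk}\ne0$. Let
$Y\in\C^{n\times n}$ be the bus admittance matrix of these scalars.

A \emph{state} is a family of voltages $V_j=V_j^+\bp+V_j^-\bn\in\Hs$ with
$V_0=\bp$. Its line and injection currents are
\[
I_{jk}=y_{jk}(V_j-V_k),\qquad I_j=\sum_{k\sim j}I_{jk}.
\]
Its Gram matrix $X\in\C^{n\times n}$ has entries $X_{jk}=V_k^\Hn V_j$.
The three-phase totals are linear in $X$:
\begin{equation}\label{eq:data}
\begin{aligned}
v_j&=\|V_j\|^2=X_{jj},\\
S_{jk}&=I_{jk}^\Hn V_j=\bar y_{jk}(X_{jj}-X_{jk}),\\
s_j&=\textstyle\sum_{k\sim j}S_{jk},\\
\ell_{jk}&=\|I_{jk}\|^2=|y_{jk}|^2(X_{jj}+X_{kk}-2\re X_{jk}),\\
\ell_j&=\|I_j\|^2=(YXY^\Hn)_{jj}.
\end{aligned}
\end{equation}
Up to scaling, $\sqrt{v_j}$ and $\sqrt{\ell_{jk}}$ are the effective voltage
and current of \cite{ieee}.

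Fix a set $\Rs$ of \emph{restricted} buses with $0\notin\Rs$, and call the
other buses \emph{free}. The \emph{data} $d(X)$ consist of all $v_j$, $s_j$,
$S_{jk}$ and $\ell_{jk}$, together with $\ell_j$ for $j\in\Rs$.

At a free bus the total power may be fixed or bounded, but its division among
the phases is a decision variable. This describes a bus with an adequately
sized phase-balancing converter, whatever unbalanced loads are connected
beside it. At a restricted bus one may also impose a current rating
$\ell_j\le\bar\ell_j$, passivity $\ell_j=0$, or a balanced impedance load
$\|I_j+yV_j\|^2=0$. All three are linear in the data.

\subsection{Optimal Power Flow}
Let $f$ be a cost function and $\K$ a set of admissible data. We always assume
that $v_j>0$ on $\K$ for all $j$. For $\eps\in[0,1)$ the OPF problem is
\begin{equation}\label{eq:opf}
\begin{aligned}
\underset{\text{states }V}{\text{minimize}}\quad& f(d(X))\\
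\text{subject to}\quad& d(X)\in\K,\quad |V_j^-|\le\eps\|V_j\|\ \ \forall j.
\end{aligned}
\end{equation}
The last constraint bounds the usual unbalance factor $|V_j^-|/|V_j^+|$ by
$\eps/\sqrt{1-\eps^2}$.

The multiphase relaxation, as in \cite{gan14,zhou}, replaces $V_jV_k^\Hn$ by
the $3\times3$ block $[W]_{jk}$ of a matrix $W$:
\begin{equation}\label{eq:sdp3}
\begin{aligned}
\underset{W\succeq0}{\text{minimize}}\quad& f(d(X)),\qquad X_{jk}=\tr[W]_{jk},\\
\text{subject to}\quad& d(X)\in\K,\quad [W]_{00}=\bp\bp^\Hn,\\
&\mathbf 1^\T[W]_{jj}\mathbf 1=0\quad\forall j,\\
&\bn^\Hn[W]_{jj}\bn\le\eps^2\tr[W]_{jj}\quad\forall j.
\end{aligned}
\end{equation}

A state is \emph{balanced} if $V_j=x_j\bp$ for some $x\in\C^n$; we then write
it as $x\bp$, and $X=xx^\Hn$. Restricting \eqref{eq:opf} to balanced states
gives the \emph{single-phase equivalent}. Its standard relaxation is
\begin{equation}\label{eq:sdp1}
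\begin{aligned}
\underset{X\succeq0}{\text{minimize}}\quad& f(d(X))\\
\text{subject to}\quad& d(X)\in\K,\quad X_{00}=1.
\end{aligned}
\end{equation}
Both relaxations are convex programs when $f$ and $\K$ are convex.

The matrix $X$ in \eqref{eq:sdp3} is a sum of three principal submatrices of
$W$, so it is positive semidefinite. Hence the feasible data of
\eqref{eq:opf} are feasible for \eqref{eq:sdp3}, and those of
\eqref{eq:sdp3} are feasible for \eqref{eq:sdp1}.

\begin{definition}
The relaxations are \emph{exact} if \eqref{eq:opf}, \eqref{eq:sdp3} and
\eqref{eq:sdp1} have the same set of feasible data.
\end{definition}

This is stronger than the usual notion. It implies, for every $f$, that the
three optimal values agree and that \eqref{eq:sdp3} has a rank-one optimal
solution whenever it has an optimal solution.

\section{Perturbation Analysis}\label{sec:pert}
We first examine when a small unbalance improves a balanced state. In this
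section $\G$ is arbitrary.

\subsection{Perturbed States}
Consider the following condition.
\begin{itemize}
\item[A1:] $\eps>0$, and $f$ is convex and continuously differentiable.
The set $\K$ is defined by $\ell_j=0$ for $j$ in a set
$\mathcal P\subseteq\Rs$, by finitely many affine equations $g_i=0$, and by
finitely many inequalities $g_i\le0$ with $g_i$ convex and continuously
differentiable.
\end{itemize}
Let $\Ls=\{x\in\C^n:(Yx)_j=0\ \forall j\in\mathcal P\}$ and
$\Ls_0=\{w\in\Ls:w_0=0\}$.

\begin{definition}
A feasible balanced state $x\bp$ is \emph{regular} if the derivatives at $x$
of the active constraint functions $x\mapsto g_i(d(xx^\Hn))$, restricted to
the real vector space $\Ls_0$, are linearly independent.
\end{definition}

This is the usual linear independence constraint qualification for the
single-phase equivalent. Let the Hermitian matrices $C_f$ and $C_i$ be the
gradients of $f\circ d$ and $g_i\circ d$ at $xx^\Hn$.

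\begin{lemma}\label{lem:pert}
Suppose A1 holds and $x\bp$ is regular and locally optimal for
\eqref{eq:opf}. Then the active constraints have multipliers $\lambda_i$,
nonnegative for inequalities, such that $A=C_f+\sum_i\lambda_iC_i$ satisfies
\begin{equation}\label{eq:dual}
w^\Hn Ax=0,\qquad w^\Hn Aw\ge0\qquad\forall w\in\Ls_0 .
\end{equation}
\end{lemma}
\begin{proof}
The point $x$ is a regular local optimum of the single-phase equivalent. Its
KKT conditions give multipliers with $\re(w^\Hn Ax)=0$ on $\Ls_0$. Applying
this to $w$ and $\iu w$ gives the first relation.

Fix $w\in\Ls_0$. By regularity and the implicit function theorem, there is a
continuously differentiable curve $x(t)\in x+\Ls_0$ with $x(0)=x$ such that
all active constraints hold with equality at
\[
X(t)=x(t)x(t)^\Hn+t\,ww^\Hn
\]
for small $|t|$. For $t\ge0$ this is the Gram matrix of the state
$V_j(t)=x_j(t)\bp+\sqrt t\,w_j\bn$.

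For small $t\ge0$ the inactive constraints still hold. So does the unbalance
limit, because $\eps>0$ and $x_j\ne0$. Passive buses stay passive because
$x(t),w\in\Ls$. Local optimality and $\tr(C_i\dot X(0))=0$ now give
\begin{align*}
0\le\tr(C_f\dot X(0))&=\tr(A\dot X(0))\\
&=2\re(\dot x(0)^\Hn Ax)+w^\Hn Aw=w^\Hn Aw .
\end{align*}
\end{proof}

\subsection{Duality}
Condition \eqref{eq:dual} is a dual certificate for \eqref{eq:sdp1}.

\begin{lemma}\label{lem:dual}
Suppose A1 holds, $x\bp$ is feasible, and multipliers as in
Lemma~\ref{lem:pert} satisfy \eqref{eq:dual}. Then $X=xx^\Hn$ is optimal for
\eqref{eq:sdp1}.
\end{lemma}
\begin{proof}
Let $X'$ be feasible. Since $X'\succeq0$ and $(YX'Y^\Hn)_{jj}=0$ for
$j\in\mathcal P$, the columns of $X'$ lie in $\Ls$. Let $x'$ be column $0$.
As $X'_{00}=1$, the matrix $Z=X'-x'x'^\Hn$ is positive semidefinite with
columns in $\Ls_0$. Also $w=x'-x\in\Ls_0$.

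By convexity and feasibility, $\lambda_i\tr(C_i(X'-X))\le0$ for every active
$i$. Hence
\begin{align*}
f(d(X'))-f(d(X))&\ge\tr(C_f(X'-X))\\
&\ge\tr(A(X'-X))\\
&=2\re(w^\Hn Ax)+w^\Hn Aw+\tr(AZ),
\end{align*}
which is nonnegative by \eqref{eq:dual}.
\end{proof}

\section{Sufficient Conditions and Their Sharpness}
\subsection{Notations}
For nonzero $u,u'\in\Hs$ let
\[
\angle(u,u')=\arccos\frac{|u^\Hn u'|}{\|u\|\,\|u'\|},\qquad r(u)=\angle(u,\bp).
\]
The first quantity is the Fubini--Study distance, which satisfies the triangle
inequality. Since $\sin r(V_j)=|V_j^-|/\|V_j\|$, the unbalance limit reads
$r(V_j)\le\rho$, where $\rho=\arcsin\eps$.

Consider the following conditions, with lines oriented away from bus $0$.
\begin{itemize}
\item[A2:] $\G$ is a tree.
\item[A3:] Each line $j\to k$ has a number $\delta_{jk}\in[0,1)$ such that
$|z_{jk}|^2\ell_{jk}\le\delta_{jk}^2v_j$ on $\K$.
\end{itemize}
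Informally, A3 says that the limits imply
$\|V_j-V_k\|\le\delta_{jk}\|V_j\|$. A line current limit and a lower voltage
limit provide such a number a priori.

Each line $j\to k$ with $j$ free starts a \emph{cluster} with \emph{head} $j$.
This is the smallest set of buses that contains $k$ and contains all children
of each of its restricted members. The clusters partition the non-slack buses.
Let $\theta$ be the largest value of $\sum_e\arcsin\delta_e$ along a path from
the head of a cluster to a member of that cluster.

We measure how clusters branch by a Horton--Strahler type \emph{order},
defined from the leaves upward.
\begin{itemize}
\item Restricted buses and free leaves have order $0$.
\item A cluster with one member has the order of that member. Any other
cluster has order $\max(h_1,1+h_2)$, where $h_1\ge h_2$ are the two largest
orders of its members.
\item A free bus that is not a leaf has the largest order among the clusters
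it heads.
\end{itemize}
Let $h$ be the order of bus $0$. Then $h=0$ if all restricted buses are leaves,
and $h\le1$ if each has at most one child. In general $h\le\log_2n$, because by
induction a cluster of order $q$ has at least $2^q$ buses among its members and
their descendants. Our last condition is
\begin{itemize}
\item[A4:] $(1+h)\,\theta\le\arcsin\eps$.
\end{itemize}

\subsection{Main Results}
\begin{theorem}\label{thm:exact}
Suppose A2 and A3 hold. Every feasible $X$ of \eqref{eq:sdp1} has the same data
as some state with $r(V_j)\le(1+h)\theta$ for all $j$. If A4 also holds, the
relaxations are exact.
\end{theorem}

\begin{corollary}\label{cor:free}
Suppose A2 and A3 hold, all buses are free, and $\delta_{jk}\le\eps$ for every
line. Then the relaxations are exact. Moreover, $X\succeq0$ in \eqref{eq:sdp1}
may be replaced by the second-order cone constraints
$|X_{jk}|^2\le X_{jj}X_{kk}$ on the lines.
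\end{corollary}
\begin{proof}
Here $h=0$ and $\theta=\max\arcsin\delta_{jk}$, so A4 holds. The data involve
only the entries of $X$ on the diagonal and on the lines. On a tree, these have
a positive semidefinite completion if and only if each $2\times2$ block is
positive semidefinite \cite{grone}.
\end{proof}

The next theorem shows that the constant in Corollary~\ref{cor:free} is sharp,
and that the factor $1+h$ in A4 has the right worst-case order.

\begin{theorem}\label{thm:sharp}
(a) Fix rational numbers $0\le\eps<\delta<1$. Deciding feasibility of
\eqref{eq:opf} is NP-hard on stars in which all buses are free, $\K$ is
polyhedral, and A3 holds with $\delta_{jk}=\delta$.

(b) Let $0<\eps\le1/10$ and let $q\ge9$ be an integer. There is an instance
satisfying A2 and A3, with $n=2\cdot3^q-1$, $\theta\le4\eps/q$ and $\K$
polyhedral, in which \eqref{eq:sdp3} is feasible and \eqref{eq:opf} is not.
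\end{theorem}

Strictly below the threshold, the nonconvex formulation itself is well behaved.

\begin{theorem}\label{thm:local}
Suppose A2 and A3 hold, all buses are free, $\delta_{jk}<\eps$ for every line,
and $f$ and $\K$ are convex. Then every local optimum of \eqref{eq:opf} is
global.
\end{theorem}

Our final result needs neither a tree nor a bound on the drops.

\begin{theorem}\label{thm:mesh}
Suppose A1 holds and $x\bp$ is a regular feasible balanced state. The following
are equivalent:
\begin{enumerate}
\item $xx^\Hn$ is optimal for the relaxation \eqref{eq:sdp1};
\item $x\bp$ is globally optimal for \eqref{eq:opf};
\item $x\bp$ is locally optimal for \eqref{eq:opf}.
\end{enumerate}
\end{theorem}
\begin{proof}
Since \eqref{eq:sdp1} relaxes \eqref{eq:opf}, 1) implies 2). Clearly 2) implies
3). Lemmas~\ref{lem:pert} and \ref{lem:dual} show that 3) implies 1).
\end{proof}

Suppose, then, that the single-phase equivalent has a regular optimum and a
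positive relaxation gap. Theorem~\ref{thm:mesh} says that feasible states with
arbitrarily small unbalance cost strictly less than every feasible balanced
state.

\section{Proof of Main Results}
\subsection{Review}
The arguments of \cite{bose,zhou} work with the null space of an optimal dual
matrix. They need hypotheses on the cost and the active limits in order to
control that matrix. We work with primal points only. We first fold a feasible
$X$ of any rank into the two-dimensional space $\Hs$. The resulting state may
be badly unbalanced. We then rotate subtrees, without changing the data, so
that unbalance does not accumulate along the feeder.

\subsection{Preliminaries}
\begin{lemma}\label{lem:fold}
Under A2, every $X\succeq0$ with $X_{00}=1$ and positive diagonal has the same
data as some state.
\end{lemma}
\begin{proof}
Write $X_{jk}=U_k^\Hn U_j$ with $U_j\in\C^n$. Put $J_{jk}=y_{jk}(U_j-U_k)$ and
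$J_j=\sum_{k\sim j}J_{jk}$. Starting from $V_0=\bp$ and moving down the tree, we
choose $V_j\in\Hs$ so that
\begin{enumerate}
\item[(i)] $(V_j,V_k)$ and $(U_j,U_k)$ have the same Gram matrix for every line;
\item[(ii)] $\|I_j\|=\|J_j\|$ for every bus.
\end{enumerate}
By \eqref{eq:data}, this proves the lemma.

Suppose $V_j$ has been chosen, and (i) holds on the line to its parent $p$ if
$j\ne0$. For each neighbor $k$ of $j$, write
\[
J_{jk}=c_kU_j+J_{jk}^\perp,\qquad J_{jk}^\perp\perp U_j .
\]
Then $J_j=cU_j+J_j^\perp$, where $c=\sum_kc_k$ and $J_j^\perp=\sum_kJ_{jk}^\perp$.

The vectors $J_{jk}^\perp$ and $-J_j^\perp$ sum to zero, so none is longer than
the sum of the lengths of the others. Their lengths are therefore the sides of
a closed, possibly degenerate, polygon in the plane. That is, there are
$\gamma_k\in\C$ with
\[
|\gamma_k|=\|J_{jk}^\perp\|,\qquad \Big|\sum_k\gamma_k\Big|=\|J_j^\perp\| .
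\]

Let $e\in\Hs$ be a unit vector orthogonal to $V_j$. If $j\ne0$, then (i) and
$\dim\Hs=2$ give $I_{jp}=c_pV_j+\gamma'e$ with $|\gamma'|=|\gamma_p|$.
Multiplying all $\gamma_k$ by one complex number of modulus one, we may assume
$\gamma_p=\gamma'$. For each child $k$ define
\[
I_{jk}=c_kV_j+\gamma_ke,\qquad V_k=V_j-z_{jk}I_{jk}.
\]
The pairs $(V_j,I_{jk})$ and $(U_j,J_{jk})$ have the same Gram matrix, which
gives (i) on $j\to k$. Finally $I_j=cV_j+(\sum_k\gamma_k)e$, which gives (ii)
at $j$.
\end{proof}

\subsection{Properties of Rotations}
For nonzero $u\in\Hs$ and $|\omega|=1$, let $R_{u,\omega}$ be the unitary map
of $\Hs$ that fixes $u$ and multiplies its orthogonal complement by $\omega$.

\begin{lemma}\label{lem:steer}
Let $u,u'\in\Hs$ be nonzero, $r=r(u)$ and $\alpha=\angle(u,u')$. There is a real
$\psi_0$ such that $r'=r(R_{u,e^{\iu\psi}}u')$ satisfies
\begin{equation}\label{eq:cos}
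\sin^2r'=b_1^2+b_2^2-2b_1b_2\cos(\psi-\psi_0),
\end{equation}
where $b_1=\sin\alpha\cos r$ and $b_2=\cos\alpha\sin r$. In particular, the
smallest value of $r'$ is $|r-\alpha|$.
\end{lemma}
\begin{proof}
Take $u,u'$ of unit length and let $e$ be a unit vector of $\Hs$ orthogonal to
$u$. Write $u'=\xi u+\eta e$, so that $|\xi|=\cos\alpha$ and $|\eta|=\sin\alpha$.
We have $|\bn^\Hn u|=\sin r$ and $|\bn^\Hn e|=\cos r$. Thus
\[
\sin r'=\big|\xi\,\bn^\Hn u+e^{\iu\psi}\eta\,\bn^\Hn e\big|
\]
is the modulus of a sum of two numbers of moduli $b_2$ and $b_1$. This gives
\eqref{eq:cos}. The minimum of $\sin r'$ is $|b_2-b_1|=\sin|r-\alpha|$.
\end{proof}

\begin{lemma}\label{lem:inv}
Under A2, let $j$ be a free bus with $V_j\neq0$ and let $k$ be a child of $j$.
Applying $R_{V_j,\omega}$ to all voltages in the subtree rooted at $k$ leaves
the data unchanged.
\end{lemma}
\begin{proof}
The map fixes $V_j$. For each line, therefore, either both end voltages are
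unchanged or both are transformed by the same unitary map. So all $v$, $S$, $s$
and line currents $\ell$ are preserved. Each injection current other than $I_j$
is unchanged or transformed by that map. Only $\ell_j$ can change, and it is not
part of the data because $j$ is free.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
Take the state given by Lemma~\ref{lem:fold}. By A3, the distance from $V_j$ to
the complex line through $V_k$ is at most $\delta_{jk}\|V_j\|$. Hence
\begin{equation}\label{eq:angle}
\angle(V_j,V_k)\le\arcsin\delta_{jk}.
\end{equation}
By the triangle inequality, every member of a cluster is within angle $\theta$
of its head. These bounds depend only on the data, so they persist under the
rotations of Lemma~\ref{lem:inv}.

We prove the following by induction on the height of the subtree.

\emph{Claim.} Let $j$ be a free bus of order $h(j)$, and let
$M=\max(r(V_j),\theta)$. Rotations at $j$ and at its free descendants can make
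$r(V_i)\le M+h(j)\theta$ for all descendants $i$ of $j$.

There is nothing to prove for a leaf. Otherwise the clusters headed by $j$ lie
in different subtrees and can be treated separately. Let $B$ be one of them, and
let $i_1\in B$ have the largest order $h_1$. Put
$\alpha=\angle(V_j,V_{i_1})\le\theta$. By Lemma~\ref{lem:steer} we can rotate the
subtree containing $B$ so that
\[
r(V_{i_1})=|r(V_j)-\alpha|\le M .
\]
Every other $i\in B$ has order at most $h_2$ and satisfies
$r(V_i)\le r(V_j)+\theta\le M+\theta$.

Each remaining bus of this subtree lies below exactly one free member of $B$.
Apply the induction hypothesis to these members. Doing so moves no member of
$B$. If $i_1$ is free, the buses below it satisfy $r\le M+h_1\theta$. The buses
below any other free member satisfy $r\le M+(1+h_2)\theta$. By the definition
of the order, all these bounds are at most $M+h(j)\theta$. This proves the claim.

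At bus $0$ we have $r(V_0)=0$ and $M=\theta$, so $r(V_j)\le(1+h)\theta$ for all
$j$. Under A4 the state is feasible for \eqref{eq:opf}. Thus all feasible data of
\eqref{eq:sdp1} are feasible data of \eqref{eq:opf}, and the three sets coincide.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}
\emph{(a)} As in \cite{lehmann}, we encode a number problem on a star.
\textsc{Partition} asks whether given positive integers $m_1,\dots,m_N$ admit
signs with $\sum_k\pm m_k=0$. It is NP-complete \cite{garey}.

Put $c=1-\eps^2$. Fix a rational $\tau>0$ with $\tau^2\le c(\delta^2-\eps^2)$,
and put $v=c+\tau^2/c$. Join bus $0$ to leaves $k=1,\dots,N$ by lines with
$y_{0k}=-\iu m_k$. Let $\K$ consist of the inequalities in A3 and
\begin{gather*}
v_0=1,\qquad \re s_0=0,\qquad v_k=v,\\
\im s_k=m_k(v-c),\qquad |\re s_k|\le m_k\tau .
\end{gather*}

Write $w_k=V_k^+$. By \eqref{eq:data},
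\[
s_k=m_k\im w_k+\iu m_k(v_k-\re w_k),
\]
and $\re s_0=-\sum_km_k\im w_k$. The leaf constraints therefore say that
$\re w_k=c$ and $|\im w_k|\le\tau$. The unbalance limit says that
$|w_k|^2\ge cv=c^2+\tau^2$. Together they force $\im w_k=\pm\tau$, and then
$\re s_0=0$ yields a partition.

Conversely, given a partition, take
\[
V_k=(c\pm\iu\tau)\bp+\eps\sqrt v\,\bn
\]
with the corresponding signs. Then $\|V_k\|^2=cv+\eps^2v=v$, and the unbalance
limit holds with equality. Also
\[
\|V_0-V_k\|^2=1-2c+v=\eps^2+\tau^2/c\le\delta^2 .
\]
So this state is feasible.

\emph{(b)} Let $\sin\alpha=3\eps/q$ with $\alpha\in(0,\pi/2)$. Bus $0$ has level
$0$. Each free bus $p$ of level $i<q$ has a single child $g$, which is
restricted, and $g$ has three free children of level $i+1$. This gives
$n=2\cdot3^q-1$. All impedances equal $1$.

Let $\K$ impose $v=\cos^{-2i}\alpha$ at the free buses of level $i$. For each
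such $p$ and $g$, and each child $k$ of $g$, let it also impose
\[
v_g=v_p,\quad \ell_{pg}=\ell_g=0,\quad S_{gk}=0,\quad
\ell_{gk}=v_g\tan^2\alpha .
\]
Then A3 holds with $\delta_{pg}=0$ and $\delta_{gk}=\tan\alpha$. Since
$\sin\alpha\le1/30$, we get $\theta=\arcsin(\tan\alpha)\le4\eps/q$.

A state has data in $\K$ if and only if, for each $p$ and $g$, we have $V_g=V_p$
and the three currents $I_{gk}$ are orthogonal to $V_g$, have the prescribed
common length, and sum to zero. The orthogonal complement of $V_g$ in $\Hs$ is
one complex line, so these currents are $120^\circ$ apart in it. The three
children are thus at angle $\alpha$ from $V_p$. Their unbalances are given by
\eqref{eq:cos} at three values of $\psi$ spaced $120^\circ$ apart, with an
arbitrary common offset.

One of the three has $\cos(\psi-\psi_0)\le-1/2$. For that child,
\[
\sin^2r'\ge b_1^2+b_2^2+b_1b_2\ge(b_2+b_1/2)^2 .
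\]
If $\sin r\le\eps\le1/10$, then $\cos r\ge0.99$. Using
$\cos\alpha\ge1-\sin^2\alpha$, we obtain
\[
\sin r'\ge\cos\alpha\sin r+\tfrac12\sin\alpha\cos r\ge\sin r+0.4\sin\alpha .
\]
In a feasible state we could follow such children for $q$ levels and reach
$\sin r\ge1.2\eps$. This is a contradiction, so \eqref{eq:opf} is infeasible.

Now choose all offsets independently and uniformly at random, and let $W$ be the
expectation of $VV^\Hn$, where $V$ stacks the voltages. Each sample has data in
the convex set $\K$, and its norms $\|V_j\|$ are not random. By \eqref{eq:cos},
the conditional mean of $\sin^2r'$ is
$b_1^2+b_2^2\le\sin^2\alpha+\sin^2r$. Hence at every bus the mean of $\sin^2r$ is
at most $q\sin^2\alpha=9\eps^2/q\le\eps^2$. So $W$ is feasible for
\eqref{eq:sdp3}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:local}}
Let $V$ be feasible with Gram matrix $X$. Suppose another feasible state, with
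Gram matrix $X^*$, has lower cost. For $t\in(0,1]$, the matrix
$X^t=(1-t)X+tX^*$ is feasible for \eqref{eq:sdp1} and has lower cost than $X$.
It suffices to find feasible states $V^t$ with data $d(X^t)$ such that
$V^t\to V$ as $t\downarrow0$. We construct them down the tree, starting from
$V_0^t=\bp$.

Suppose $V_j^t\to V_j$, with $\|V_j^t\|^2=X^t_{jj}$ and $r(V_j^t)\le\rho$. Put
$V_j^0=V_j$. For $u=u^+\bp+u^-\bn\neq0$ let
\[
e(u)=\big(-\overline{u^-}\,\bp+\overline{u^+}\,\bn\big)/\|u\| ,
\]
a unit vector orthogonal to $u$ that depends continuously on $u$. For a child
$k$, the voltages with the correct data on $j\to k$ are
\[
V_k^t(\omega)=\frac{X^t_{kj}}{X^t_{jj}}V_j^t+\omega\,\sigma_t\,e(V_j^t),
\qquad|\omega|=1,
\]
where $\sigma_t=(X^t_{kk}-|X^t_{jk}|^2/X^t_{jj})^{1/2}$. In particular
$V_k=V_k^0(\omega_0)$ for some $\omega_0$.

Call $\omega$ admissible at $t$ if $r(V_k^t(\omega))\le\rho$. The admissible set
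is closed, and it is nonempty by Lemma~\ref{lem:steer} and \eqref{eq:angle}. Let
$\omega_t$ be an admissible point nearest to $\omega_0$, and put
$V_k^t=V_k^t(\omega_t)$. If $\sigma_0=0$, then $V_k^t\to V_k$ automatically.

If $\sigma_0>0$, then $\alpha=\angle(V_j,V_k)$ satisfies $0<\alpha<\rho$, so
$|r(V_j)-\alpha|<\rho$. By \eqref{eq:cos}, $\sin^2r(V_k^0(\omega))$ is a constant
or a sinusoid in $\arg\omega$. Its minimum is strictly below $\eps^2$, and its
value at $\omega_0$ is at most $\eps^2$. Hence there are points $\omega$
arbitrarily close to $\omega_0$ with $r(V_k^0(\omega))<\rho$. By continuity, each
of them is admissible for all small $t$. Thus $\omega_t\to\omega_0$ and
$V_k^t\to V_k$.

All buses are free, so matching the data line by line matches all of $d(X^t)$.
Therefore $V$ is not a local optimum. \hfill$\blacksquare$

\section{Discussion and Example}
\subsection{Discussion}
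The results give a physical meaning to inexact single-phase relaxations. In any
state,
\[
\sin\angle(V_j,V_k)=\frac{|z_{jk}|\sqrt{v_j\ell_{jk}-|S_{jk}|^2}}{\sqrt{v_jv_k}} .
\]
The expression $v_j\ell_{jk}-|S_{jk}|^2$ is the slack in the cone constraint of
\cite{farivar}. It is also the square of what is called unbalanced power in
\cite{czarnecki}. Under Corollary~\ref{cor:free}, a solution with positive slack
describes an unbalanced operating point that meets all the limits in
\eqref{eq:opf}.

Condition A2 cannot be dropped from Theorem~\ref{thm:exact}. On a triangle the
data determine $X$. The matrix
$\mathbf 1\mathbf 1^\T+\tau^2\,\mathrm{diag}(0,1,1)$ has drops of order $\tau$ and
rank three, whereas the Gram matrix of a state has rank at most two.

Our theorems do not cover untransposed lines, zero-sequence currents, or
per-phase injections prescribed at a bus with no means of redistributing them.
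The general model of \cite{zhou} is therefore not settled here. Per-phase voltage
limits are met only approximately. Since
\[
\big|\,3|V_j^\phi|^2-v_j\big|\le v_j\sin2r(V_j),
\]
each squared phase voltage of the state in Theorem~\ref{thm:exact} has relative
deviation at most $2(1+h)\theta$ from $v_j/3$.

Finally, a small voltage unbalance may require a large negative-sequence current.
Where converter ratings matter, the bus should be declared restricted. The rating
is then part of $\K$ and is respected exactly.

\subsection{Illustrative Example}
Consider one line with $z_{01}=0.006+0.008\iu$. Bus $1$ has a generator with
total injection $s_1=p\in[0,1]$. The limits are $0.9\le v_1\le1.0116$,
$\ell:=\ell_{01}\le4$ and $\eps=0.02$. Since $v_0=1$ we may take
$\delta_{01}=0.02$, so Corollary~\ref{cor:free} applies. We maximize the power
$p-0.006\,\ell$ received at the slack bus.

From \eqref{eq:data}, $v_1=1+0.012\,p-0.0001\,\ell$. The upper voltage limit
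bounds the objective by $29/30+7\ell/3000\le0.976$. The relaxation attains this
bound at $p=1$ and $\ell=4$. There $|S_{01}|^2=0.9536<v_0\ell$, so the solution
has rank two, and it is infeasible for the single-phase equivalent. The best
balanced state curtails the generator to $p\approx0.974$ and delivers about
$0.969$.

The three-phase state
\[
V_1=(1.0056+0.008\iu)\,\bp+0.01\sqrt{3.0464}\;\bn
\]
has exactly the data of the relaxed solution. It delivers $0.976$ with an
unbalance of $1.74\%$, and it is globally optimal.

\section{Conclusion}
For transposed three-wire radial networks with free buses and limits on
three-phase totals, we have located the boundary between exact relaxation and
NP-hardness: the permitted unbalance must be at least the permitted drop on one
line. Restricted buses are handled by bounding the drop across their clusters,
with a worst-case logarithmic factor. On any topology, under A1 and regularity,
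the single-phase relaxation has a gap precisely when a small unbalance improves
on the best balanced state.

\begin{thebibliography}{99}
\bibitem{jabr} R. A. Jabr, ``Radial distribution load flow using conic
programming,'' \emph{IEEE Trans. Power Syst.}, vol. 21, 2006.
\bibitem{bai} X. Bai, H. Wei, K. Fujisawa, and Y. Wang, ``Semidefinite programming
for optimal power flow problems,'' \emph{Int. J. Electr. Power Energy Syst.},
vol. 30, 2008.
\bibitem{lavaei} J. Lavaei and S. H. Low, ``Zero duality gap in optimal power flow
problem,'' \emph{IEEE Trans. Power Syst.}, vol. 27, 2012.
\bibitem{farivar} M. Farivar and S. H. Low, ``Branch flow model: Relaxations and
convexification, Parts I and II,'' \emph{IEEE Trans. Power Syst.}, vol. 28, 2013.
\bibitem{bose} S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, ``Quadratically
constrained quadratic programs on acyclic graphs with application to power flow,''
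\emph{IEEE Trans. Control Netw. Syst.}, vol. 2, 2015.
\bibitem{gan15} L. Gan, N. Li, U. Topcu, and S. H. Low, ``Exact convex relaxation of
optimal power flow in radial networks,'' \emph{IEEE Trans. Autom. Control},
vol. 60, 2015.
\bibitem{dai} X. Dai, ``DistFlow and its conic relaxation: Regularity, monotonicity,
and hybrid exactness via graph decomposition,'' arXiv:2610.41220, 2026.
\bibitem{liu} W. Liu and M. Paolone, ``Explicit convex inner approximation of TSO-DSO
flexibility regions via exact second-order cone relaxation in radial networks,''
arXiv:2610.27897, 2026.
\bibitem{lehmann} K. Lehmann, A. Grastien, and P. Van Hentenryck, ``AC-feasibility on
tree networks is NP-hard,'' \emph{IEEE Trans. Power Syst.}, vol. 31, 2016.
\bibitem{dallanese} E. Dall'Anese, H. Zhu, and G. B. Giannakis, ``Distributed optimal
power flow for smart microgrids,'' \emph{IEEE Trans. Smart Grid}, vol. 4, 2013.
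\bibitem{gan14} L. Gan and S. H. Low, ``Convex relaxations and linear approximation
for optimal power flow in multiphase radial networks,'' in \emph{Proc. PSCC}, 2014.
\bibitem{delta} F. Zhou, A. S. Zamzam, S. H. Low, and N. D. Sidiropoulos, ``Exactness
of OPF relaxation on three-phase radial networks with delta connections,''
\emph{IEEE Trans. Smart Grid}, vol. 12, 2021.
\bibitem{zhou} F. Zhou, Y. Chen, and S. H. Low, ``Sufficient conditions for exact
semidefinite relaxation of optimal power flow in unbalanced multiphase radial
networks,'' in \emph{Proc. IEEE CDC}, 2019; arXiv:1910.08258.
\bibitem{fang} B. Fang, Y. Chen, and C. Zhao, ``Approximating dispatchable regions in
three-phase radial networks with conditions for exact SDP relaxation,''
arXiv:2503.22385, 2025.
\bibitem{zabihi} A. Zabihi, L. Badesa, and A. Hernandez, ``Voltage unbalance-aware AC
optimal power flow in distribution networks,'' arXiv:2606.06167, 2026.
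\bibitem{en} \emph{Voltage Characteristics of Electricity Supplied by Public
Electricity Networks}, EN 50160, CENELEC, 2010.
\bibitem{laurent} M. Laurent and A. Varvitsiotis, ``A new graph parameter related to
bounded rank positive semidefinite matrix completions,'' \emph{Math. Program.},
vol. 145, 2014.
\bibitem{madani} R. Madani, S. Sojoudi, G. Fazelnia, and J. Lavaei, ``Finding low-rank
solutions of sparse linear matrix inequalities using convex optimization,''
\emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{belk} M. Belk and R. Connelly, ``Realizability of graphs,''
\emph{Discrete Comput. Geom.}, vol. 37, 2007.
\bibitem{burer} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm
for solving semidefinite programs via low-rank factorization,''
\emph{Math. Program.}, vol. 95, 2003.
\bibitem{journee} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre, ``Low-rank
optimization on the cone of positive semidefinite matrices,''
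\emph{SIAM J. Optim.}, vol. 20, 2010.
\bibitem{ieee} \emph{Definitions for the Measurement of Electric Power Quantities
Under Sinusoidal, Nonsinusoidal, Balanced, or Unbalanced Conditions},
IEEE Std 1459-2010.
\bibitem{grone} R. Grone, C. R. Johnson, E. M. S\'a, and H. Wolkowicz, ``Positive
definite completions of partial Hermitian matrices,'' \emph{Linear Algebra Appl.},
vol. 58, 1984.
\bibitem{garey} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}.
Freeman, 1979.
\bibitem{czarnecki} L. S. Czarnecki, ``Orthogonal decomposition of the currents in a
3-phase nonlinear asymmetrical circuit with a nonsinusoidal voltage source,''
\emph{IEEE Trans. Instrum. Meas.}, vol. 37, 1988.
\end{thebibliography}
\end{document}
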